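# A Universal Filter Bank for Inductive Convolution Nuclear Norm Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inductive Convolution Nuclear Norm Minimization (ICNNM) avoids the SVD by replacing the convolution eigenvectors of the unknown tensor with fixed filters learned from similar tensors. We ask how well fixed filters can do when no similar tensor is available. For every kernel size we construct one orthogonal filter bank whose ICNNM objective is within a constant factor of the convolution nuclear norm of every tensor. The constant depends only on the tensor order $n$, whereas the DCT and all other incoherent banks lose a logarithm per mode. With a kernel of $k$ entries and at most $h$ missing entries per window, the same bank recovers every tensor of convolution rank $r$ to relative error $C\exp(-c\tau/\log^2\tau)$, once $\tau=(k/(rh))^{1/n}$ exceeds a constant. For cubic kernels sufficiently smaller than the tensor and at least logarithmic rank, we prove that no fixed bank, learned or not, improves this exponent by more than logarithmic factors.

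**Index Terms:** convolution, low-rankness, tensor completion, local cosine basis.

## I. Introduction

Images, videos and time series often have missing entries whose locations follow no random model. Restoring a tensor $L_0\in\mathbb R^{m_1\times\cdots\times m_n}$ from its entries on an arbitrary set $\Omega$ is called *tensor completion with arbitrary sampling*. Liu and Zhang [1] approached it by Convolution Nuclear Norm Minimization (CNNM):

$$\min_L\|\mathcal A_k(L)\|_*,\quad\text{s.t. }\mathcal P_\Omega(L)=\mathcal P_\Omega(L_0),\tag{1}$$

where $\mathcal A_k(L)\in\mathbb R^{m\times k}$ is the convolution matrix of $L$. To remove the SVD from the solver, Li, Li, Du, Yu and Liu [2] fix an orthogonal matrix $K\in\mathbb R^{k\times k}$, learned from reference tensors, and solve the ICNNM program

$$\min_L f_K(L):=\|\mathcal A_k(L)K\|_{2,1},\quad\text{s.t. }\|\mathcal P_\Omega(L-M)\|_F\le\epsilon,\tag{2}$$

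where $M$ holds the observations.

The guarantees in [2] require some columns of $K$ to annihilate $L_0$ exactly. If none does, their sampling condition allows no missing entry at all. Yet in the experiments of [2], filters learned from unrelated images work almost as well as those of the target. This is attributed to the similarity of natural images, and it raises the question of whether similarity is needed.

**Problem 1.** Is there one orthogonal $K$ that can stand in for the convolution eigenvectors of *all* tensors? How much recovery accuracy must be lost by fixing $K$ in advance?

We answer the first question affirmatively, and the second up to logarithmic factors in the exponent. The contributions are as follows.

- We construct $K^\circ$, depending only on the kernel size, with $f_{K^\circ}(L)\le C\|\mathcal A_k(L)\|_*$ for all $L$. No incoherent bank has this property.
- We prove a recovery bound for $K^\circ$ that applies to every target. It involves the target's own convolution eigenvalues, with no coherence or correlation parameter.
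- We prove a nearly matching lower bound for every $K$. In particular, every fixed bank fails on instances that CNNM solves exactly.

Sinusoidal transforms are classical asymptotic substitutes for the eigenvectors of a given stationary covariance [3]. Problem 1 asks instead for a bound uniform over all spectra. Our bank is a discrete local cosine basis [4], [5] on a Whitney partition. Israel [6] and Israel and Mayeli [7] used the continuous version to approximately diagonalize time-frequency limiting operators, and we take the construction from that work. What is new is its universality and the resulting recovery theory.

We also compare singular values with the masses of frequency cells. This follows the trace ideal criteria of Luecking [8] and their model space versions (see [9]). For Toeplitz matrices, Kapralov et al. [10, Lemma 1.7] proved such a comparison with logarithmic losses, which we must avoid. The recovery proof uses an uncertainty principle in the style of [11] and the null space argument of [12].

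## II. Notations and Preliminaries

### A. Summary of Main Notations

The kernel size is $k_1\times\cdots\times k_n$ with $k_j\le m_j$, and $k=\prod k_j$, $m=\prod m_j$. The norm $\|\cdot\|_{2,1}$ is the sum of the Euclidean norms of the columns. Positive constants $c,C,C_0,\dots$ depend only on $n$, and $c,C$ may change between occurrences. A constant $C_\gamma$ may also depend on $\gamma$.

We write $e(x)=\exp(2\pi\sqrt{-1}\,x)$, and $|x|_{\mathbb T}$ for the distance from $x$ to $\mathbb Z$. The function

$$\omega(y)=y/\log^2(y+8),\qquad y\ge0,$$

is increasing and 1-Lipschitz, and $\omega(ay)\ge a\,\omega(y)$ for $0\le a\le1$.

### B. Convolution Matrix and Convolution Eigenvalues

Kernels $X$ are indexed by $t\in\prod_j\{0,\dots,k_j-1\}$. With $\star$ denoting circular convolution, the convolution matrix is defined by $\mathcal A_k(L)\mathrm{vec}(X)=\mathrm{vec}(L\star X)$. Its singular values $\sigma_1(L)\ge\cdots\ge\sigma_k(L)$ are the *convolution eigenvalues*, and its rank is the *convolution rank*.

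The columns of an orthogonal $K$, viewed as kernels, are the *filters* $\kappa_i$. As in [2], put $\sigma_i^K(L)=\|L\star\kappa_i\|_F$, so that $f_K=\sum_i\sigma_i^K$. Every column of $\mathcal A_k(L)$ is a shift of $L$. With the triangle and Cauchy–Schwarz inequalities, this gives

$$\sum_i\sigma_i^K(L)^2=k\|L\|_F^2,\qquad\|\mathcal A_k(L)\|_*\le f_K(L)\le k\|L\|_F.\tag{3}$$

### C. Spectral Measure and Frequency Cells

Let $\hat X(\xi)=\sum_tX_te(-t\cdot\xi)$, and let $\Gamma=\prod_j(m_j^{-1}\mathbb Z/\mathbb Z)$. The *spectral measure* $\nu_L$ puts mass $|\hat L(\xi)|^2/m$ at each $\xi\in\Gamma$. By Parseval's identity, $\|L\star X\|_F^2=\int|\hat X|^2d\nu_L$ for every real or complex kernel $X$.

For $u\in\prod_j\mathbb Z/k_j\mathbb Z$, let $\zeta_u=(u_j/k_j)_j$. The $k$ *cells* $Q_u=\zeta_u+\prod_j[-\frac1{2k_j},\frac1{2k_j})$ partition the torus. Define

$$\beta_u=\sqrt{k\,\nu_L(Q_u)},\qquad H_{iu}=k^{-1/2}\sup_{Q_u}|\hat\kappa_i|,$$

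and let $\beta_1^*\ge\cdots\ge\beta_k^*$ be the sorted weights $\beta_u$. Since $\sigma_i^K(L)^2\le\sum_uH_{iu}^2\beta_u^2$, we have

$$\sigma_i^K(L)^\gamma\le\sum_uH_{iu}^\gamma\beta_u^\gamma,\qquad0<\gamma\le2.\tag{4}$$

### D. Distortion and Coherence

The *distortion* and the *coherence* of $K$ are

$$\Delta(K)=\sup_{L\ne0}\frac{f_K(L)}{\|\mathcal A_k(L)\|_*},\qquad\mu(K)=k\max_{t,i}[K]_{t,i}^2.$$

The distortion lies between $1$ and $\sqrt k$, and the identity matrix attains $\sqrt k$. The number $\mu(K)$ is the largest coherence of a column submatrix of $K$, that is, the maximum over $\mathcal I$ of the parameter $\mu_K^{\mathcal I}$ in [2].

## III. Methods and Analysis

We first state the guarantees, and then describe $K^\circ$ and its use in the solver.

### A. Recovery Conditions

**Definition 1.** For an integer $h\ge1$, a sampling set $\Omega$ is *$h$-deficient* if every circular $k_1\times\cdots\times k_n$ window contains at most $h$ missing entries. Given also an integer $r\ge1$, the *sampling margin* is

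$$\tau=\Big(\frac{k}{rh}\Big)^{1/n}.$$

The conditions in [1], [2] constrain the total number of missing entries, and one may always take that number as $h$. When the missing entries are spread out, $h$ can be much smaller.

As a benchmark, CNNM exactly recovers every tensor of convolution rank at most $r$ from every $h$-deficient set when $\tau^n>2$. The short proof follows Lemma 7.

### B. Main Results

**Theorem 1 (Universality).** *For every kernel size, the orthogonal matrix $K^\circ$ of Section III-C satisfies*

$$\|\mathcal A_k(L)\|_*\le\|\mathcal A_k(L)K^\circ\|_{2,1}\le C\|\mathcal A_k(L)\|_*$$

*for all tensors $L$ of all dimensions $m_j\ge k_j$. More generally, $\sum_i\sigma_i^{K^\circ}(L)^\gamma\le C_\gamma\sum_i\sigma_i(L)^\gamma$ for every $0<\gamma\le2$.*

The proof works for any finite measure in place of $\nu_L$. So for $n=1$, every positive semidefinite Toeplitz matrix $T$ satisfies $\sum_i[K^{\circ T}TK^\circ]_{i,i}^p\le C_p\operatorname{tr}T^p$ for $0<p\le1$.

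The theory of [2] favors incoherent filters. The next theorem shows that such filters cannot be universal.

**Theorem 2 (Incoherent banks).** *If $m_j\ge2k_j$ for all $j$, then every orthogonal $K$ satisfies*

$$\Delta(K)\ge c\,\mu(K)^{-1/2}\prod_{j=1}^n\log(k_j+1).$$

*For the separable DCT-II, $\Delta(K)$ has exactly the order $\prod_j\log(k_j+1)$.*

Equivalent norms need not have nearby minimizers, so recovery requires a separate result.

**Theorem 3 (Recovery).** *Let $L_0$ be any tensor, let $\Omega$ be $h$-deficient, and suppose $\|\mathcal P_\Omega(M-L_0)\|_F\le\epsilon$. For every $r$ with $\tau\ge C_0$, each solution $\bar L$ of (2) with $K=K^\circ$ satisfies*

$$\|\bar L-L_0\|_F\le\frac{C\sqrt h}{k}\Big(\sum_{i>r}\sigma_i(L_0)+e^{-c\,\omega(\tau)}\sum_{i\le r}\sigma_i(L_0)\Big)+(4\sqrt h+2)\epsilon.$$

The same $K^\circ$ serves all $r$ and $h$. The noise factor has order $\sqrt h$, compared with $\sqrt k$ in [2, Theorem 2]. The exponential term is the cost of fixing the filters, and it cannot be removed.

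**Theorem 4 (Converse).** *Let $\epsilon=0$ and $M=L_0$.*

*(a) Suppose $k_1=\cdots=k_n$, $m_j\ge C_1k_j$ for all $j$, $r\ge C_1\log m$ and $rh\le k$. For every orthogonal $K$, there are $L_0\ne0$ of convolution rank at most $r$, and $\Omega$ with at most $h$ missing entries in total, such that every solution of (2) satisfies*

$$\|\bar L-L_0\|_F\ge\exp\big(-C\tau\log^{1+1/n}m\big)\|L_0\|_F.$$

*(b) Let $K$ be the separable DCT-II, with $k\ge3$ and $m_j\ge4k_j$. There are $L_0\ne0$ of convolution rank at most 3, and $\Omega$ with one missing entry, such that every solution has error at least $m^{-6}\|L_0\|_F$.*

Some gap between $m_j$ and $k_j$ is natural here, since for $k=m$ the DFT diagonalizes all convolution matrices [1].

To compare the bounds, let $\mathcal E_K(r,h)$ be the worst noiseless relative error of ICNNM over targets of convolution rank at most $r$ and $h$-deficient sets. Such targets satisfy $\sum_i\sigma_i(L_0)\le\sqrt{rk}\|L_0\|_F$. Under the hypotheses of Theorems 3 and 4(a), we therefore obtain

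$$\exp\big(-C\tau\log^{1+1/n}m\big)\le\inf_K\mathcal E_K(r,h)\le\mathcal E_{K^\circ}(r,h)\le C\exp\Big(-\frac{c\,\tau}{\log^2(\tau+8)}\Big).$$

Thus no choice of reference tensors improves the worst-case exponent of $K^\circ$ by more than logarithmic factors. The DCT, by part (b), is only polynomially accurate.

### C. Constructing the Universal Filters

First let $n=1$, and place entry $t$ of a kernel at the half-integer $x=t+\frac12\in(0,k)$.

*Partition.* Let $J$ be the largest integer with $3\cdot2^J\le k+2$. Divide $[0,k]$ into consecutive intervals $[a_p,a_{p+1}]$ whose lengths $\ell_p$ are

$$1,\ 2,\ \dots,\ 2^{J-1},\quad k+2-2^{J+1},\quad2^{J-1},\ \dots,\ 2,\ 1.$$

The middle length lies in $[2^J,2^{J+2})$, and for $J=0$ it is the only one. Put $\eta_p=\frac12\min(\ell_{p-1},\ell_p)$ at interior breakpoints, and $\eta_p=\frac12$ at the two endpoints. Then $\ell_p/\eta_p$ and $\ell_p/\eta_{p+1}$ lie in $[2,16]$.

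*Cutoff.* Take $b_s$ proportional to $1/(s\log^2(s+8))$ with $\sum_{s\ge1}b_s=1$. Let $F$ be the distribution function of $\sum_sb_sU_s$, where the $U_s$ are independent and uniform on $[-1,1]$ (compare [13, §1.3]). Set $\theta=\sin(\pi F/2)$. Then $\theta=0$ on $(-\infty,-1]$, $\theta=1$ on $[1,\infty)$, and $\theta(y)^2+\theta(-y)^2=1$.

*Filters.* For $0\le q<\ell_p$, let $\chi_{p,q}=(2q+1)/(4\ell_p)$ and

$$\phi_{p,q}(x)=\sqrt{\frac2{\ell_p}}\;\theta\Big(\frac{x-a_p}{\eta_p}\Big)\,\theta\Big(\frac{a_{p+1}-x}{\eta_{p+1}}\Big)\cos\big(2\pi\chi_{p,q}(x-a_p)\big).\tag{5}$$

These functions vanish at all half-integers outside $(0,k)$. Their samples form an orthonormal basis of $\mathbb R^k$, by the usual folding argument. Given a vector $g$, for each interior $a_p$ and each half-integer $0<y<\eta_p$, replace $g_\pm=g(a_p\pm y)$ by

$$\theta(y/\eta_p)\,g_\pm\pm\theta(-y/\eta_p)\,g_\mp.$$

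These are rotations of disjoint coordinate pairs. The cosine in (5) is even about $a_p$ and odd about $a_{p+1}$. Hence the numbers $\langle g,\phi_{p,q}\rangle$ are the orthonormal DCT-IV coefficients of the rotated vector on the $p$th interval.

For general $n$, let $K^\circ$ be the Kronecker product of these bases. Its filters fall into *blocks* $\mathcal B$, one for each choice of an interval in every mode. The size $|\mathcal B|$ is the product of the interval lengths. Summing a geometric series in each mode gives

$$\sum_{\mathcal B}(|\mathcal B|/k)^\gamma\le C_\gamma,\qquad\gamma>0.\tag{6}$$

### D. Optimization Algorithm

The ADMM solver of [2] applies unchanged, with no learning stage. Multiplying a vector by $K^\circ$ or its transpose takes rotations and fast DCTs. An iteration therefore costs $O(mk\log k)$ operations, compared with $O(mk^2)$ for the dense products in [2].

## IV. Mathematical Proof

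### A. Proof to Theorem 1

We first show that many heavy cells force many large convolution eigenvalues.

**Lemma 5.** *There is an integer $D=D(n)$ such that $\beta_a^*\le C\sigma_i(L)$ whenever $(i-1)D<a\le k$.*

*Proof:* Let $G_t=\prod_j\sin(\pi(t_j+\frac12)/k_j)$. We claim that

$$|\hat G|\ge2^{-n}k\ \text{ on }Q_0,\qquad|\hat G(\xi)|\le Ck\prod_j(1+k_j|\xi_j|_{\mathbb T})^{-2}.\tag{7}$$

It suffices to check $n=1$. With $s=t-\frac{k-1}2$ and $|\xi|\le\frac1{2k}$,

$$|\hat G(\xi)|=\sum_s\cos(\pi s/k)\cos(2\pi s\xi)\ge\sum_s\cos^2(\pi s/k)\ge k/2.$$

The second differences of $G$, extended by zero, have $\ell_1$ norm at most $C/k$. Together with $|\hat G|\le k$, this gives the upper bound.

Fix an integer $R$ and set $D=(2R+1)^n$. Among the $a$ heaviest cells, greedily select a set $V$ of $i$ indices whose pairwise circular $\ell_\infty$ distances exceed $R$. For distinct $u,v\in V$ and $\xi\in Q_u$, (7) gives $|\hat G(\xi-\zeta_v)|\le kE_{uv}$, where

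$$E_{uv}=C\prod_j(1+\operatorname{dist}(u_j,v_j))^{-2}.$$

Put $E_{uu}=0$. The symmetric matrix $E$ has row sums at most $C/R$. Choose $R=R(n)$ so that $\|E\|\le2^{-n-1}$.

For $x\in\mathbb C^V$, define $X_t=k^{-1/2}G_t\sum_{v\in V}x_ve(t\cdot\zeta_v)$. Orthogonality of the exponentials gives $\|X\|_F\le\|x\|_2$. For $u\in V$,

$$y_u:=k^{-1/2}\inf_{Q_u}|\hat X|\ge2^{-n}|x_u|-\sum_vE_{uv}|x_v|,$$

so $\|y\|_2\ge2^{-n-1}\|x\|_2$. Thus these kernels form an $i$-dimensional space, on which

$$\|L\star X\|_F^2\ge\sum_{u\in V}\beta_u^2y_u^2\ge4^{-n-1}(\beta_a^*)^2\|X\|_F^2.$$

The min-max principle finishes the proof. ∎

Next we localize the filters in frequency. If the $j$th factor of filter $i$ of $K^\circ$ is $\phi_{p,q}$, put

$$d_j(i,u)=\ell_p\,\big|\,|u_j/k_j|_{\mathbb T}-\chi_{p,q}\big|,\qquad d(i,u)=\max_jd_j(i,u).$$

**Lemma 6.** *For every block $\mathcal B$, cell $u$, $\gamma>0$ and $R\ge0$,*

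$$\sum_{i\in\mathcal B}H_{iu}^\gamma\le C_\gamma\Big(\frac{|\mathcal B|}k\Big)^{\gamma/2},\qquad\sum_{i\in\mathcal B:\ d(i,u)>R}H_{iu}\le C\Big(\frac{|\mathcal B|}k\Big)^{1/2}e^{-c\,\omega(R)}.$$

*Moreover, at most $(4R+1)^n$ filters of $\mathcal B$ have $d(i,u)\le R$.*

*Proof:* Differentiating a convolution with the uniform density on $[-b_s,b_s]$ produces a difference quotient. Hence, with $\lambda_s=C\log^2(s+8)$,

$$\|F^{(s)}\|_\infty\le(b_1\cdots b_s)^{-1}\le s!\,\lambda_s^s.$$

The window in (5) is $W((x-a_p)/\ell_p)$, where $W(y)=\theta(\alpha y)\theta(\alpha'(1-y))$ and $\alpha,\alpha'\in[2,16]$. The function $W$ is supported in $[-\frac12,\frac32]$.

At any real point, the degree-$s$ Taylor polynomials of $F(\alpha y)$ and $F(\alpha'(1-y))$ are bounded by 2 on the complex disc of radius $1/(32\lambda_s)$. Substituting them in the formula for $W$ leaves its derivatives of order at most $s$ at that point unchanged. Cauchy's estimate then gives $\|W^{(s)}\|_\infty\le Cs!(32\lambda_s)^s$.

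Integrating by parts $s=\lfloor c\,\omega(|z|)\rfloor$ times, with $c$ small, we get

$$\Big|\int W(y)e(-yz)\,dy\Big|\le Ce^{-c\,\omega(|z|)}.$$

Apply Poisson summation to (5), using half of the exponent to sum over the aliases. The sampled filter satisfies

$$|\hat\phi_{p,q}(\xi)|\le C\sqrt{\ell_p}\,\exp\Big(-c\,\omega\big(\ell_p\big|\,|\xi|_{\mathbb T}-\chi_{p,q}\big|\big)\Big).$$

Moving $\xi$ to the center of its cell changes the argument of $\omega$ by at most $\frac12$. Therefore, for $i\in\mathcal B$,

$$H_{iu}\le C(|\mathcal B|/k)^{1/2}\prod_je^{-c\,\omega(d_j(i,u))}.$$

As $q$ varies, $\ell_p\chi_{p,q}$ runs through a progression of step $\frac12$. This proves the counting statement and, since $e^{-c\gamma\omega}$ is summable along such progressions, the first bound. For the second bound, extract the factor $e^{-c\,\omega(R)/2}$ before summing. ∎

Lemma 5 gives $\sum_u\beta_u^\gamma\le C_\gamma\sum_i\sigma_i(L)^\gamma$. Combining this with (4) and Lemma 6, we find

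$$\sum_{i\in\mathcal B}\sigma_i^{K^\circ}(L)^\gamma\le C_\gamma\Big(\frac{|\mathcal B|}k\Big)^{\gamma/2}\sum_{i=1}^k\sigma_i(L)^\gamma.\tag{8}$$

Summing over the blocks with (6) proves the upper bounds of Theorem 1. The lower bound is in (3). ∎

### B. Proof to Theorem 2

Hardy's inequality [14] states that $\sum_{t\ge0}|X_t|/(t+1)\le\pi\int_0^1|\hat X|$ for every finite sequence $X$. Apply it in each variable to each filter. Every row of $K$ is a unit vector with entries at most $\sqrt{\mu(K)/k}$ in modulus, so its $\ell_1$ norm is at least $\sqrt{k/\mu(K)}$. Hence

$$\int_{[0,1]^n}\sum_i|\hat\kappa_i|\ge\pi^{-n}\sum_t\frac{\sum_i|[K]_{t,i}|}{\prod_j(t_j+1)}\ge\pi^{-n}\sqrt{\frac k{\mu(K)}}\prod_j\log(k_j+1)=:S.$$

So some combination $P=\sum_iz_i\hat\kappa_i$ with $|z_i|=1$ has $\sup|P|\ge S$.

We now move to the grid. In the $j$th variable, $e((k_j-1)\xi_j/2)P$ has exponential type at most $\pi k_j$. By Bernstein's inequality, its derivative is at most $\pi k_j$ times its supremum. Every $\xi_j$ is within $1/(4k_j)$ of $m_j^{-1}\mathbb Z$. Treating the variables in turn gives $\xi\in\Gamma$ with

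$$\sum_i|\hat\kappa_i(\xi)|\ge|P(\xi)|\ge(1-\pi/4)^nS.$$

Take $L_x=\cos(2\pi\xi\cdot x)$. Its spectral measure is supported on $\pm\xi$ and the filters are real, so $\sigma_i^K(L)=|\hat\kappa_i(\xi)|\,\|L\|_F$. Its convolution rank is at most 2, so $\|\mathcal A_k(L)\|_*\le\sqrt{2k}\|L\|_F$. This proves the lower bound.

The DCT-II has $\mu(K)\le2^n$. In mode $j$, the transform of its $q$th vector is a sum of two Dirichlet kernels, and is bounded by

$$C\sqrt{k_j}\,\Big(1+\big|k_j|\xi_j|_{\mathbb T}-q/2\big|\Big)^{-1}.$$

Thus $\sum_iH_{iu}\le C\prod_j\log(k_j+1)$ for every $u$. The matching upper bound follows from (4) and Lemma 5. ∎

### C. Proof to Theorem 3

**Lemma 7.** *If $\Omega$ is $h$-deficient and $\mathcal P_\Omega(N)=0$, then every orthogonal $K$ satisfies*

$$\|N\|_F\le\frac{\sqrt h}kf_K(N),\qquad\max_i\sigma_i^K(N)\le\frac hkf_K(N).$$

*Proof:* Each row of $A=\mathcal A_k(N)$ has at most $h$ nonzero entries, and each column has norm $\|N\|_F$. Cauchy–Schwarz in each row gives

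$$\|Ax\|_2^2\le h\sum_{a,t}A_{at}^2x_t^2=h\|N\|_F^2\|x\|_2^2.$$

Hence $\sigma_i^K(N)\le\sqrt h\|N\|_F$. By (3), $k\|N\|_F^2\le\sqrt h\|N\|_Ff_K(N)$. Both claims follow. ∎

This also proves the benchmark in Section III-A. Take $K$ to be the right singular vectors of $\mathcal A_k(N)$. Mirsky's inequality [15] says that $\|A+B\|_*$ is at least the $\ell_1$ distance between the sorted singular values of $A$ and $B$. For $L_0$ of convolution rank at most $r$, it gives

$$\|\mathcal A_k(L_0+N)\|_*\ge\|\mathcal A_k(L_0)\|_*+(1-2rh/k)\|\mathcal A_k(N)\|_*.$$

We turn to Theorem 3. Write $f=f_{K^\circ}$, $f_I=\sum_{i\in I}\sigma_i^{K^\circ}$ and $N=\mathcal P_\Omega^\perp(\bar L-L_0)$. Let $U$ index the $Dr$ heaviest cells of $L_0$. For a radius $R$ chosen below, put

$$I=\{i:\ d(i,u)\le R\text{ for some }u\in U\}.$$

*Step 1: the filters in $I$ carry little of $N$.* By (8), (6) and (3), all blocks with $|\mathcal B|<\delta k$ together contribute to $f(N)$ at most

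$$C\delta^{1/4}\sum_{\mathcal B}(|\mathcal B|/k)^{1/4}\,\|\mathcal A_k(N)\|_*\le C\delta^{1/4}f(N).$$

Fix $\delta=\delta(n)$ so that this is at most $f(N)/8$.

There are at most $1/\delta$ other blocks. By Lemma 6, they contain at most $\delta^{-1}Dr(4R+1)^n$ filters of $I$. Choose $R$ by

$$4R+1=\big(\delta/(8D)\big)^{1/n}\tau.$$

For large $C_0$, we have $R\ge c\tau$. The count is then at most $k/(8h)$, so by Lemma 7 these filters contribute at most $f(N)/8$. Altogether,

$$f_I(N)\le f(N)/4.\tag{9}$$

*Step 2: the other filters carry little of $L_0$.* By (4), Lemma 6 and (6),

$$f_{I^c}(L_0)\le C\sum_{a>Dr}\beta_a^*+Ce^{-c\,\omega(R)}\sum_{a\le Dr}\beta_a^*.$$

Grouping the weights $D$ at a time and applying Lemma 5, we obtain

$$f_{I^c}(L_0)\le C\sum_{i>r}\sigma_i(L_0)+Ce^{-c\,\omega(\tau)}\sum_{i\le r}\sigma_i(L_0).\tag{10}$$

*Step 3: optimality.* Both $\bar L$ and $L_0$ are feasible, so $\|\mathcal P_\Omega(\bar L-L_0)\|_F\le2\epsilon$. By (3) and the optimality of $\bar L$,

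$$f(L_0+N)\le f(\bar L)+2k\epsilon\le f(L_0)+2k\epsilon.$$

The triangle inequality on $I$ and on $I^c$ gives

$$f(L_0+N)\ge f(L_0)-2f_{I^c}(L_0)+f(N)-2f_I(N).$$

With (9), these imply $f(N)\le4f_{I^c}(L_0)+4k\epsilon$. By Lemma 7,

$$\|\bar L-L_0\|_F\le\|N\|_F+2\epsilon\le\frac{4\sqrt h}kf_{I^c}(L_0)+(4\sqrt h+2)\epsilon.$$

Substituting (10) proves the theorem. ∎

### D. Proof to Theorem 4

We build a target that excites every filter capable of detecting a certain bump. Subtracting a small multiple of the bump then lowers the objective. Taking $C_1\ge4$, we have $m\ge4$ in both parts.

**Lemma 8.** *Let $\Lambda=-\Lambda\subset\Gamma$ contain $0$, with $|\Lambda|\le k$, and let*

$$[L_0]_x=m^{-1/2}\sum_{\xi\in\Lambda}e(\xi\cdot x).$$

*Let $Z$ be a nonnegative tensor with entry sum 1 and at most $h$ nonzero entries, and let $\eta>0$. Suppose that each filter of $K$ satisfies*

$$\text{(i) }\max_\Lambda|\hat\kappa_i|\ge\eta\qquad\text{or}\qquad\text{(ii) }\max_\Gamma|\hat Z\hat\kappa_i|\le m^{-3}.$$

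*Then, for some $\Omega$ with at most $h$ missing entries, every noiseless solution of (2) has $\|\bar L-L_0\|_F\ge\eta/(16k^2m)$.*

This $L_0$ is real, has convolution rank at most $|\Lambda|$, and has $\|L_0\|_F^2=|\Lambda|$.

*Proof:* We have $\sigma_i^K(L_0)^2=\sum_{\xi\in\Lambda}|\hat\kappa_i(\xi)|^2\le k^2$. Let $I$ be the set of filters satisfying (i), so that $\eta\le\sigma_i^K(L_0)\le k$ on $I$.

Orthogonality gives $\sum_i\hat\kappa_i(0)^2=k$. Since $\hat Z(0)=1$, condition (ii) gives $|\hat\kappa_i(0)|\le m^{-3}$ off $I$. Hence $\sum_{i\in I}\hat\kappa_i(0)^2\ge k/2$.

Let $Z'$ be a uniformly random circular shift of $Z$. All entries of $\mathbb EZ'$ equal $1/m$, so

$$\mathbb E\langle L_0\star\kappa_i,\,Z'\star\kappa_i\rangle=\hat\kappa_i(0)^2/\sqrt m.$$

Also $\|Z'\star\kappa_i\|_F$ is at most 1 for all $i$, and at most $m^{-3}$ off $I$.

On $I$ use the inequality $\|a+b\|\le\|a\|+(2\langle a,b\rangle+\|b\|^2)/(2\|a\|)$. Off $I$ use the triangle inequality. For $s>0$, this yields

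$$\mathbb Ef_K(L_0-sZ')-f_K(L_0)\le-\frac s{2\sqrt m}+\frac{ks^2}{2\eta}+\frac{sk}{m^3}.$$

For $s=\eta/(4k\sqrt m)$, each of the last two terms is at most $s/(8\sqrt m)$. So some shift $Z'$ lowers the objective by at least $\eta/(16km)$.

Let $\Omega$ be the complement of its support. Then $L_0-sZ'$ is feasible, and (3) gives

$$k\|\bar L-L_0\|_F\ge f_K(L_0)-f_K(\bar L)\ge\eta/(16km).\qquad∎$$

To choose $\Lambda$, we need a discrete inequality of Remez type.

**Lemma 9.** *Let $k_1=\cdots=k_n$, $m_j\ge C_1k_1$ and $\delta\ge(\log m)/k_1$. Let $\mathcal G$ be the set of points of $\prod_jm_j^{-1}\mathbb Z$ in a closed axis-parallel cube of side $\delta$. If a kernel $X$ has $\|X\|_F=1$ and $\max_{\mathcal G}|\hat X|\ge m^{-3}$, then $|\hat X|\ge e^{-Ck_1\delta}$ on at least a fraction $2^{-n}$ of $\mathcal G$.*

*Proof:* Consider first a univariate algebraic polynomial $T$ of degree less than $d$, whose maximum modulus on $p\ge2d$ equally spaced points is 1. We claim that $|T|\ge(8e)^{-d}$ on at least half of these points.

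Otherwise, put $g=\lfloor p/(2d)\rfloor\ge p/(4d)$. Taking every $g$th point where the bound fails gives $d$ nodes, with the $a$th and $b$th at least $|a-b|g$ steps apart. Lagrange interpolation at these nodes gives the contradiction

$$1<(8e)^{-d}\sum_{a=0}^{d-1}\frac{(p/g)^{d-1}}{a!\,(d-1-a)!}\le(8e)^{-d}\frac{(8d)^{d-1}}{(d-1)!}\le1.$$

In $n$ variables, start at a maximizer and apply the claim one coordinate at a time. If $\mathcal G$ has at least $2d$ points per side, then $|T|\ge(8e)^{-nd}\max_{\mathcal G}|T|$ on at least a fraction $2^{-n}$ of $\mathcal G$.

Now let $T$ be the Taylor polynomial of $\hat X$ of degree $d-1$ at the center of the cube, with $d=\lceil C_2k_1\delta\rceil$. Since $k_1\delta\ge\log m$, a large $C_2$ gives, throughout the cube,

$$|\hat X-T|\le\sqrt k\,\frac{(\pi nk_1\delta)^d}{d!}\le\sqrt m\Big(\frac{e\pi n}{C_2}\Big)^d\le\tfrac14(8e)^{-nd}m^{-3}.$$

If $C_1\ge2C_2+3$, each side has at least $m_j\delta-1\ge2d$ points. Also $\max_{\mathcal G}|T|\ge\frac34m^{-3}$. Hence $|\hat X|\ge\frac12(8e)^{-nd}m^{-3}\ge e^{-Ck_1\delta}$ on the required fraction. ∎

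*Part (a).* Put $q=\lceil4\log_2m\rceil$ and $w=\lceil\lfloor h^{1/n}\rfloor/q\rceil$. Let $Z$ be the $q$-fold convolution of the uniform distribution on $\{0,\dots,w-1\}^n$. Its support has $(q(w-1)+1)^n\le h$ points.

We have $|\hat Z|\le1$ everywhere. If $|\xi_j|_{\mathbb T}\ge1/w$ for some $j$, then $|\hat Z(\xi)|\le2^{-q}\le m^{-4}$. Since $|\hat\kappa_i|\le\sqrt m$, every filter violating (ii) has $|\hat\kappa_i|>m^{-3}$ at a lattice point of $[-1/w,1/w]^n$.

Set

$$b=\lceil2^n\log(2k)\rceil,\qquad g=\Big\lfloor\Big(\frac r{3b}\Big)^{1/n}\Big\rfloor,\qquad\delta=\max\Big(\frac2{wg},\frac{\log m}{k_1}\Big).$$

For large $C_1$, the hypothesis $r\ge C_1\log m$ ensures $g\ge1$. Since $\tau\ge1$,

$$k_1\delta\le Ck_1\frac{\log m}{h^{1/n}}\Big(\frac{\log m}r\Big)^{1/n}+\log m\le C\tau\log^{1+1/n}m.$$

Cover $[-1/w,1/w]^n$ by $g^n$ cubes of side $\delta$, and draw $b$ independent uniform lattice points from each. Let $\eta=e^{-Ck_1\delta}$ be the bound in Lemma 9. A given filter violating (ii) has $|\hat\kappa_i|<\eta$ at all drawn points with probability at most $(1-2^{-n})^b\le1/(2k)$. So for some outcome this happens to none of them.

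Let $\Lambda$ consist of these points modulo 1, their negatives, and $0$. Then $|\Lambda|\le2bg^n+1\le r\le k$, and Lemma 8 applies. The relative error is at least

$$\frac{\eta}{16k^2m\sqrt r}\ge\exp\big(-C\tau\log^{1+1/n}m\big).$$

*Part (b).* First work in one mode. Let $\vartheta=\pi q/k$ with $0\le q<k$, and $P(z)=\sum_{t<k}\cos(\vartheta(t+\frac12))z^t$. The three-term recurrence for cosines gives

$$(z+z^{-1}-2\cos\vartheta)P(z)=\cos(\vartheta/2)\,(z^{-1}-1)\,(1-(-1)^qz^k).$$

At $z=e(-1/m)$ with $m\ge4k$, the three factors on the right have modulus at least $1/k$, $4/m$ and $4k/m$. Hence $|P(z)|\ge4/m^2$. Normalizing the vector divides this by at most $\sqrt k$.

Taking products over the modes, every DCT filter has $|\hat\kappa_i(\xi)|\ge m^{-5/2}$ at $\xi=(1/m_j)_j$. Apply Lemma 8 with $\Lambda=\{0,\pm\xi\}$, $\eta=m^{-5/2}$, and $Z$ supported on one entry. Since $16k^2\le m^2$ and $\|L_0\|_F=\sqrt3\le\sqrt m$, the relative error is at least $m^{-6}$. ∎

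## V. Conclusion and Future Work

A single filter bank replaces the convolution eigenvectors of all tensors at a constant cost in the objective. Its recovery error decays almost exponentially in the sampling margin, and in the regime of Theorem 4(a) no fixed bank does substantially better in the worst case.

These results leave room for learning to help on a restricted class such as natural images. We have not optimized the constants or run experiments, and we make no claim about performance at small kernel sizes. Two questions remain open: the exact logarithmic factors in the error exponent, and whether bounded distortion can be attained by the eigenvectors of a reference ensemble with distinct convolution eigenvalues.

## References

[1] G. Liu and W. Zhang, "Recovery of future data via convolution nuclear norm minimization," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[2] W. Li, Y. Li, K. Du, Y. Yu, and G. Liu, "Inductive convolution nuclear norm minimization for tensor completion with arbitrary sampling," arXiv:2604.17001, 2026.

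[3] M. Unser, "On the approximation of the discrete Karhunen–Loève transform for stationary processes," *Signal Process.*, vol. 7, 1984.

[4] H. S. Malvar, "Lapped transforms for efficient transform/subband coding," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 38, 1990.

[5] R. R. Coifman and Y. Meyer, "Remarques sur l'analyse de Fourier à fenêtre," *C. R. Acad. Sci. Paris*, vol. 312, 1991.

[6] A. Israel, "The eigenvalue distribution of time-frequency localization operators," arXiv:1502.04404, 2015.

[7] A. Israel and A. Mayeli, "On the eigenvalue distribution of spatio-spectral limiting operators in higher dimensions," arXiv:2301.09616, 2023.

[8] D. H. Luecking, "Trace ideal criteria for Toeplitz operators," *J. Funct. Anal.*, vol. 73, 1987.

[9] A. D. Baranov, "Compact embeddings of model subspaces of the Hardy space," arXiv:0712.0684, 2007.

[10] M. Kapralov, H. Lawrence, M. Makarov, C. Musco, and K. Sheth, "Toeplitz low-rank approximation with sublinear query complexity," arXiv:2211.11328, 2022.

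[11] D. L. Donoho and P. B. Stark, "Uncertainty principles and signal recovery," *SIAM J. Appl. Math.*, vol. 49, 1989.

[12] A. Cohen, W. Dahmen, and R. DeVore, "Compressed sensing and best $k$-term approximation," *J. Amer. Math. Soc.*, vol. 22, 2009.

[13] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[14] P. L. Duren, *Theory of $H^p$ Spaces*. Academic Press, 1970.

[15] L. Mirsky, "Symmetric gauge functions and unitarily invariant norms," *Quart. J. Math.*, vol. 11, 1960.
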